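\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rl}{\rightarrow^{\circledast}}
\newcommand{\RL}{\mathsf{RL}}
\newcommand{\RLp}{\mathsf{RL}^{+}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\post}{\mathit{post}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\Rstop}{\R_{\mathit{stop}}}
\newcommand{\EVEN}{\mathrm{EVEN}}
\newcommand{\CREDIT}{\mathrm{CREDIT}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mII}{\mathsf{II}}
\newcommand{\mIII}{\mathsf{III}}
\newcommand{\Main}{\mathit{Main}}
\newcommand{\Aux}{\mathit{Aux}}
\newcommand{\Out}{\mathit{Out}}

\title{Circularities under Interleaving and Conjunction in
Constructor-Based Reachability Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

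\begin{abstract}
Constructor-based reachability logic proves invariants of a rewrite theory
by means of circularities. We ask whether such proofs can be combined when
the data algebra is fixed. In general they cannot: a theory with two counters
and four linear rules has two provable invariants whose \emph{conjunction} is
unprovable, even with first-order assertions and an oracle for their validity.
In fact, every finite simplicial complex describes which members of some list
of invariants are jointly provable. We also identify the part of the
first-order logic that does compose. An invariant has a first-order
\emph{inductive} strengthening if and only if it is provable together with the
invariant of one fixed counter, running independently on a fresh sort. More
generally, two systems over disjoint signatures can be verified together only
if one of them has a definable set between its reachable and its safe states.
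An example shows that this set cannot always be made inductive.
\end{abstract}

\section{Introduction}

Skeirik, Stefanescu and Meseguer \cite{SSM} carried reachability logic from
programs to distributed system designs specified as rewrite theories. Their
logic has two inference rules. It proves invariants through a theory
transformation that allows the system to stop at any moment. Its inductive
power comes from \emph{circularities}: formulas that may be assumed in their
own proofs once a transition has been taken.

Designs are built from parts, and their invariants are usually established
one at a time. This raises two questions: (1) If $P$ and $Q$ are provable
invariants, is $P\wedge Q$ provable? (2) Which verified systems can still be
verified when they are run next to each other? For the classical method of
inductive invariants both questions are trivial, since one takes intersections
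and products. They are equally trivial when the assertion language is rich
enough to make the logic complete. The automation sought in \cite{SSM},
however, rests on \emph{weak} data theories, such as free constructors. We
study the two questions over an arbitrary fixed data algebra.

\vspace{1ex}
\noindent{\bf Circularities in a Nutshell}.
Let EVEN be a counter that starts at $0$ and has the rules
$\st{x}\to\st{x+2}$ and $\st{x+2}\to\st{x}$, where numbers are built from zero
and successor. The invariant $x\neq 1$ has no first-order inductive
strengthening, because parity is not definable. Yet the logic proves it, using
the circularity
\[
\st{x+2}\ \rl\ \st{x}\ \vee\ ([z]\mid z\neq 1).
\]
This says that from $x+2$ the counter either comes down to $x$ or stops in a
good state. After a step up to $x+4$ the circularity is used \emph{twice}.
The proof thus keeps in its stack of pending uses a fact that no assertion
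can state.

\vspace{1ex}
\noindent{\bf The Conjunction Problem}.
Now run two such counters, $x$ and $y$, with no communication between them.
The same argument proves the invariant $x\neq1$, and it proves the invariant
$y\neq1$. We show that \emph{no} set of circularities proves
$x\neq1\wedge y\neq1$. Informally, each counter needs the stack, and a proof
has only one.

\vspace{1ex}
\noindent{\bf Our Contributions}.
Section~\ref{sec:prelim} recalls the two-rule system $\RL$ and defines an
extension $\RLp$ with first-order assertions and semantic side conditions. All
our unprovability results hold for $\RLp$. Section~\ref{sec:cert} gives a
normal form for its proofs of invariants.

Section~\ref{sec:inter} addresses question (2) for $\RLp$ and components with
disjoint signatures. The specifications that remain provable next to every
provable specification are exactly those with a definable inductive invariant,
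and it suffices to test them against EVEN (Corollary~\ref{cor:collapse}). For
an arbitrary pair of components we obtain a weaker necessary condition
(Theorem~\ref{thm:sep}). The weakening is unavoidable: two systems without
definable inductive invariants can sometimes be verified together
(Theorem~\ref{thm:credit}).

Section~\ref{sec:conj} answers question (1) negatively for both $\RL$ and
$\RLp$. In one of our examples, no extension of the data with a decidable
first-order theory repairs the failure (Theorem~\ref{thm:tri}). Finally, every
finite simplicial complex occurs as a pattern of joint provability
(Theorem~\ref{thm:complex}). Section~\ref{sec:related} discusses related work.

\section{Rewrite Theories, Invariants and Proofs}\label{sec:prelim}

We consider topmost rewrite theories $\R$ as in \cite{SSM}, with finitely many
rules and one free state constructor $\st{\_,\ldots,\_}$. The sort
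$\mathit{State}$ is not an argument sort. The other sorts of the initial
algebra form the \emph{data algebra} $M$, so the set $X$ of states is a product
of sorts of $M$. We write $\to$ for the transition relation and $\post(D)$ for
the set of successors of states in $D$. A \emph{pattern} $u\mid\varphi$, with
$u$ a constructor term and $\varphi$ quantifier-free, denotes the ground
instances of $u$ that satisfy $\varphi$. \emph{Pattern predicates} are positive
Boolean combinations of patterns. We identify them with the sets they denote.

\emph{Definable} means first-order definable in $M$. Parameters make no
difference, since ground terms name all elements. A \emph{definable family}
consists of the sets, or pairs of sets, defined by fixed formulas as a tuple of
parameters ranges over a definable set. We assume that some data sort has two
elements. Then a finite union of definable families is a definable family.

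\begin{definition}
A \emph{specification} is a triple $\Sp=(\R,S_0,P)$ with $S_0\neq\emptyset$ and
$P$ pattern predicates. Let $\Reach$ be the set of states reachable from $S_0$.
Let $W$ be the set of \emph{safe} states, from which only states in $P$ are
reachable. A \emph{separator} is a definable set $D$ with
$\Reach\subseteq D\subseteq W$. An \emph{inductive invariant} is a definable
set $I$ with $S_0\subseteq I\subseteq P$ and $\post(I)\subseteq I$.
\end{definition}

Every inductive invariant is a separator.

\vspace{1ex}
\noindent{\bf The System $\RL$}.
The theory $\Rstop$ adds a \emph{stopped} copy $[s]$ of each \emph{running}
state $s\in X$, and the transition $s\to[s]$. Goals have the form
$u\mid\varphi\rl V$, where $V=\bigvee_i v_i\mid\psi_i$. Such a goal asserts that
every path from $u\mid\varphi$ to a stopped state meets $V$. The variables
shared by its two sides are universally quantified \emph{parameters}, and the
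other variables of $V$ are existential. Thus $\Reach\subseteq P$ is expressed by
$S_0\rl[P]$. The rules of \cite{SSM}, relative to a finite set $\cC$ of goals
called circularities, are as follows.
\begin{itemize}
\item \textsc{Step$^\forall$+Subsumption}. Let $\varphi'$ be the conjunction of
$\varphi$ and the formulas $\neg\psi_i\beta$, for a complete set of matches
$v_i\beta=u$ that fix the parameters. No instance of $u\mid\varphi'$ may be
stopped. For each rule $l\to r\ \mathit{if}\ \chi$ and each $\alpha$ in a
complete set of unifiers of $u$ and $l$, there is a premise
$(r\mid\varphi'\wedge\chi)\alpha\rl V\alpha$, unless its constraint is
unsatisfiable.
\item \textsc{Axiom}. Let $u'\mid\theta\rl\bigvee_j v'_j\mid\psi'_j$ be a fresh
renaming of a member of $\cC$. Let $\alpha$ instantiate the variables of its
precondition so that $u=u'\alpha$ and $\varphi\Rightarrow\theta\alpha$ is valid.
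The premises are $v'_j\alpha\mid\varphi\wedge\psi'_j\alpha\rl V$.
\end{itemize}
New variables are fresh, and both rules must preserve the parameters of the
goal (after applying $\alpha$, in the first rule). A \emph{proof} consists of a
finite derivation of each member of $\cC$ in which, on every branch from the
root, \textsc{Axiom} occurs only after the first rule has been used.

\vspace{1ex}
\noindent{\bf The System $\RLp$}.
To make our negative results independent of syntactic details, we pass to a
stronger system. A \emph{claim} is a pair $(s,E)$ of a state and a set of
states of $\Rstop$. A goal of $\RLp$ is any definable family of pairs
$(A_y,E_y)$ of such sets, and its claims are the $(s,E_y)$ with $s\in A_y$. A
goal \emph{serves} $(s,E)$ if it has a claim $(s,E')$ with $E'\subseteq E$. A
goal follows from finitely many premises by one of the rules below if each of
its claims $(s,E)$ satisfies the stated condition.
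\begin{itemize}
\item \textsc{Step}: either $s\in E$, or $s$ is running and, for every successor
$s'$ of $s$ in $\Rstop$, some premise serves $(s',E)$.
\item \textsc{Axiom}: some member of $\cC$ has a claim $(s,E')$ such that, for
every $t\in E'$, some premise serves $(t,E)$.
\item \textsc{Cover}: either $s\in E$, or some premise serves $(s,E)$.
\end{itemize}
\textsc{Cover} provides logical consequence and case analysis. Proofs are
defined as before, with \textsc{Axiom} allowed only after \textsc{Step}.

A goal $u\mid\varphi\rl V$ of $\RL$ is a goal of $\RLp$. Its claims are the
pairs $(u\rho,V\rho)$, where $\rho$ is a ground substitution on the variables of
$u\mid\varphi$ that satisfies $\varphi$. In either system, we call $\Sp$ (or the
invariant $P$) \emph{provable} if there is a proof in which every $(s,[P])$ with
$s\in S_0$ is served by a member of $\cC$. This covers both a direct proof of
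$S_0\rl[P]$ and a proof through a stronger invariant.

\begin{lemma}\label{lem:embed}
Every proof in $\RL$ is a proof in $\RLp$.
\end{lemma}
\begin{proof}
Consider a claim $(u\rho,V\rho)$ of the conclusion of a rule. For the first
rule, suppose $u\rho\notin V\rho$. Then $\rho$ satisfies $\varphi'$, so $u\rho$
is running. A transition from $u\rho$ extends $\rho$ to a ground unifier of $u$
with some $l$ that satisfies $\varphi'\wedge\chi$. This unifier factors through
some $\alpha$. The corresponding instance of the premise has the successor as
its state and, by parameter preservation, $V\rho$ as its postcondition.

For \textsc{Axiom}, instantiate the circularity by $\alpha\rho$, giving
arbitrary values to any remaining variables of its precondition. This yields a
claim $(u\rho,E')$. Each $t\in E'$ is an instance of some
$v'_j\alpha\mid\varphi\wedge\psi'_j\alpha$ under an extension of $\rho$. Hence
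$(t,V\rho)$ is a claim of a premise. \qed
\end{proof}

From now on ``provable'' refers to $\RLp$, unless $\RL$ is mentioned.

\vspace{1ex}
\noindent{\bf A Running Example}.
The specification EVEN has the rules given in the introduction, $S_0=\{0\}$ and
$P=\N\setminus\{1\}$. Its data algebra is $(\N,0,\mathit{succ})$, and
$\Reach=W=2\N$. This algebra has quantifier elimination
\cite[Sect.~3.1]{End}. So each definable family of subsets of $\N$ has a bound
$\ell$ such that every member contains at most $\ell$ numbers or omits at most
$\ell$ numbers. Consequently:
\begin{equation}\label{eq:even}
\mbox{in a definable family, the members contained in $2\N$ have bounded size.}
\end{equation}
In particular EVEN has no separator. It is nevertheless provable in $\RL$, by
the next lemma with $o=0$ and $f(x)=x+2$. Recall that a disjunction of patterns
\emph{subsumes} a term $u$ if it has a disjunct $v\mid\psi$ with $v\beta=u$ and
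$\psi\beta$ valid, for some $\beta$.

\begin{lemma}\label{lem:undo}
Let $\R$ have states $\st{\bar x,\bar y}$ and the rules
\[
\st{\bar x,\bar y}\to\st{f(\bar x),\bar y},\qquad
\st{f(\bar x),\bar y}\to\st{\bar x,\bar y},
\]
together with any rules $\st{\bar x,\bar l}\to\st{\bar x,\bar r}$ whose
constructor terms $\bar l,\bar r$ do not contain $\bar x$. Here $f(\bar x)$ is a
tuple of constructor terms such that $f(\bar u)=f(\bar v)$ implies
$\bar u=\bar v$, modulo the equations, for all tuples of constructor terms. Let
$o$ be ground. If $Q$ subsumes $\st{o,\bar y}$ and $\st{f(\bar x),\bar y}$, then
$\RL$ proves the invariant $Q$ from any initial states of the form
$\st{o,\bar y}$.
\end{lemma}
\begin{proof}
Use the circularities
\[
c_0:\ \st{o,\bar y}\rl[Q],\qquad
c_1:\ \st{f(\bar x),\bar y}\mid\bar x=\bar x\ \rl\ \st{\bar x,\bar y'}\vee[Q].
\]
The trivial constraint keeps $\bar x$ in every precondition, which ensures
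parameter preservation. Apply the first rule to each circularity. A goal whose
precondition is subsumed by its postcondition is closed by the first rule with
no premises. This disposes of the stop transitions, and of the disjuncts of
$[Q]$ produced by \textsc{Axiom}. After a step on $\bar y$, apply the
circularity being proved.

For $c_1$, an undo step leads to $\st{\bar x,\bar y}$, by injectivity of $f$.
The other step leads to $\st{f(f(\bar x)),\bar y}$, where we apply $c_1$ twice.
For $c_0$, the step to $\st{f(o),\bar y}$ is followed by $c_1$ and then $c_0$.
There remains an undo step from $o$. We use the lemma only under the further
hypothesis, which is to be read as part of its statement, that \emph{$o$ is not
an instance of $f(\bar x)$}. Then there is no such step. \qed
\end{proof}

\section{Certificates for Invariants}\label{sec:cert}

We now replace derivations by two simpler objects, which mention only running
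states. Summaries are convenient for building proofs, and certificates for
analyzing them.

\begin{definition}
A \emph{summary system} for $\Sp$ is a definable family of pairs
$A_y\leadsto E_y$ of subsets of $X$ with the following property. Put
$F(D)=D\cup\bigcup\{A_y\mid E_y\subseteq D\}$. Then there is an $h$ such that
$S_0\subseteq F^h(\emptyset)$ and, for all $y$,
\[
A_y\setminus E_y\subseteq P,\qquad \post(A_y\setminus E_y)\subseteq F^h(E_y).
\]
\end{definition}

\begin{definition}
A \emph{certificate} for $\Sp$ is a definable family of \emph{frames}
$(Z_y,B_y)$, with $B_y\subseteq Z_y\subseteq X$, satisfying the conditions
below. We call $y'$ a \emph{child} of $y$ if $B_{y'}\subseteq Z_y$.
\begin{itemize}
\item[]{\rm(C1)} Some frame, the \emph{root}, has $S_0\subseteq Z_y$ and
$B_y=\emptyset$.
\item[]{\rm(C2)} $Z_y\setminus B_y\subseteq P$ for every $y$.
\item[]{\rm(C3)} If $s\in Z_y\setminus B_y$ and $s\to s'$, then $s'\in Z_{y'}$
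for some child $y'$ of $y$.
\end{itemize}
\end{definition}

By adding copies of $(\emptyset,\emptyset)$, we always assume that every tuple
$y$ of the right sorts indexes a frame. An inductive invariant $I$ gives a
certificate with the frame $(I,\emptyset)$.

\begin{theorem}\label{thm:cert}
For a specification $\Sp$ the following are equivalent: (a) it is provable in
$\RLp$; (b) it has a certificate; (c) it has a summary system.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Consider the claims of all goals in a proof. Let $G(D)$ be
the union of $D$ with the set of all $s$ having such a claim $(s,E)$ with
$E\subseteq D$. We first show:
\begin{quote}
$(\dagger)$ If $(s,E)$ is one of these claims and $s\notin E$, then $s$ is
running and all its successors in $\Rstop$ lie in $G^2(E)$.
\end{quote}
Up to the first \textsc{Step} on each branch, only \textsc{Cover} is used.
Induction on this part of a derivation shows that the members of $\cC$ satisfy
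$(\dagger)$ with $G(E)$ in place of $G^2(E)$. For arbitrary goals we use
induction on the height of their derivations. \textsc{Step} and \textsc{Cover}
are immediate. \textsc{Axiom} supplies a claim $(s,E')$ of a member of $\cC$
with $E'\subseteq G(E)$. If $s\in E'$, a premise serves $(s,E)$ and the
induction hypothesis applies. Otherwise $s$ is running and its successors lie
in $G(E')\subseteq G^2(E)$. This proves $(\dagger)$. In particular, $G$ never
adds a stopped state.

Take the frames $(G(E)\cap X,\,E\cap X)$, where $E$ is $[P]$ or is the
postcondition of a claim and has all its stopped states in $[P]$. They form a
definable family, and $E=[P]$ gives the root. Let $s\in G(E)\setminus E$. By
$(\dagger)$ and monotonicity, all successors of $s$ lie in $G^2(E)$. For the
successor $[s]$ this gives $[s]\in E$, so $s\in P$. A running successor $s'$
either lies in $G(E)$ or has a claim $(s',E'')$ with $E''\subseteq G(E)$. In the
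first case the frame is its own child. In the second case the stopped states of
$E''$ lie in $[P]$, and $E''$ gives the required child.

(b)$\Rightarrow$(c). The pairs $Z_y\leadsto B_y$ form a summary system with
$h=2$.

(c)$\Rightarrow$(a). Each state of $F^h(\emptyset)$ lies in some
$A_y\setminus E_y$ with $E_y\subseteq F^h(\emptyset)$, as one sees from the stage
at which it enters. Hence $S_0\subseteq P$ and
$\post(S_0)\subseteq F^{2h}(\emptyset)$. After doubling $h$ we may therefore
assume that $S_0\leadsto\emptyset$ is one of the summaries. Take the single
circularity $(A_y,E_y\cup[P])_y$, and let $g_j$ be the goal
$(F^j(E_y)\cup[P],\,E_y\cup[P])_y$. The circularity follows from $g_h$ by
\textsc{Step}, and $g_0$ follows by \textsc{Cover} from no premises. Finally,
\textsc{Cover} reduces $g_{j+1}$ to $g_j$ and the goal
$(F^{j+1}(E_y)\setminus F^j(E_y),\,E_y\cup[P])_y$, which follows from $g_j$ by
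\textsc{Axiom}. \qed
\end{proof}

Fix a certificate. A frame $y$ \emph{holds} a finite or infinite path if the
path starts in $Z_y$ and never meets $B_y$. The root holds every path from
$S_0$. A \emph{descendant of depth $n$} of $y$ is the last member of a sequence
$y=y_0,\ldots,y_n$ in which each frame is a child of the preceding one.

\begin{lemma}\label{lem:tail}
Let $y$ hold the path $s_0\to s_1\to\cdots$. Then (i) the path lies in $P$, and
(ii) for each position $\tau$ of the path there is a $t\geq\tau$ such that the
suffix starting at $s_t$ is held by a descendant of $y$ of depth at most $\tau$.
\end{lemma}
\begin{proof}
We construct, by induction on $\tau$, a sequence of children $y=y_0,\ldots,y_n$
with $n\leq\tau$ and $s_\tau\in Z_{y_n}\setminus B_{y_n}$. For $\tau=0$ take
$n=0$. To pass to $\tau+1$, append a child given by (C3), and cut the sequence
at the least $i$ with $s_{\tau+1}\in Z_{y_i}$. Then $s_{\tau+1}\notin B_{y_i}$:
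for $i=0$ by hypothesis, and for $i>0$ because $B_{y_i}\subseteq Z_{y_{i-1}}$.

Now (C2) gives (i). For (ii), take the sequence built for $\tau$ and the least
$i$ such that $s_t\in Z_{y_i}$ for some $t\geq\tau$. For the same two reasons as
before, no $s_u$ with $u\geq\tau$ lies in $B_{y_i}$. \qed
\end{proof}

By (i), a path from $Z_y$ stays in $P$ until it meets $B_y$. So $B_y\subseteq W$
implies $Z_y\subseteq W$, and all descendants of the root consist of safe
states. Note that the lemma also applies to frames that do \emph{not} descend
from the root. Our lower bounds exploit the fact that a definable family cannot
always exclude such frames.

\section{Interleaving}\label{sec:inter}

The \emph{interleaving} $\Sp_1\parallel\Sp_2$ has the state set
$X_1\times X_2$. A transition applies a rule of one component and leaves the
other component unchanged. Its initial states are the pairs of initial states,
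and its invariant is $P_1\times P_2$. Hence $W=W_1\times W_2$. We write
$\pi_1,\pi_2$ for the projections. The components have \emph{separate data} if
their data signatures are disjoint, so that $M$ is the disjoint union of $M_1$
and $M_2$. They have \emph{shared data} if $M_1=M_2=M$.

Fix a certificate for the interleaving. For every frame,
\begin{equation}\label{eq:proj}
\pi_2(B_y)\subseteq W_2\quad\mbox{implies}\quad\pi_2(Z_y)\subseteq W_2 .
\end{equation}
Indeed, by Lemma~\ref{lem:tail}(i) a path from $Z_y$ stays in $P_1\times P_2$
until it meets $B_y$, and there its second component is safe.

The \emph{view} of a frame $y$ from $a\in X_1$ is the triple
\[
\bigl(\{b\mid(a,b)\in Z_y\},\ \{b\mid(a,b)\in B_y\},\ \pi_2(B_y)\bigr).
\]
Views from $b\in X_2$ are defined symmetrically.

\begin{lemma}\label{lem:view}
Assume separate data, and let $\mathcal V$ be any set of triples of subsets of
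$X_2$, definable or not. The set of $a\in X_1$ from which some frame has its
view in $\mathcal V$ is definable in $M_1$. The same holds with the components
exchanged.
\end{lemma}
\begin{proof}
Over a disjoint union, every formula is equivalent to a finite disjunction of
conjunctions of an $M_1$-formula and an $M_2$-formula. This is the simplest
case of the Feferman--Vaught theorem \cite{FV}, and follows by induction on
formulas. Split $y=(p,r)$ into its $M_1$-part and its $M_2$-part. Then
\[
Z_{p,r}=\bigcup_{i\leq n}Z^1_{i,p}\times Z^2_{i,r},\qquad
B_{p,r}=\bigcup_{i\leq n}B^1_{i,p}\times B^2_{i,r},
\]
with families definable in the respective algebras. Let the \emph{profile} of
$(a,p)$ consist of the three sets $\{i\mid a\in Z^1_{i,p}\}$,
$\{i\mid a\in B^1_{i,p}\}$ and $\{i\mid B^1_{i,p}\neq\emptyset\}$. The view of
$(p,r)$ from $a$ is determined by $r$ and this profile. So whether some $r$ puts
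the view in $\mathcal V$ depends only on the profile. There are finitely many
profiles, each described by an $M_1$-formula in $a$ and $p$. Take the
disjunction of the successful ones and quantify $p$ existentially. \qed
\end{proof}

A \emph{run} is an infinite path from an initial state. A run is
\emph{escaping} if it eventually stays outside each definable set of safe
states. By (\ref{eq:even}), the run $0,2,4,\ldots$ of EVEN is escaping. Such a
run eventually keeps the system out of $B_y$, whatever the other component
does. The next theorem turns this into an inductive invariant for the other
component.

\begin{theorem}[Collapse]\label{thm:collapse}
Let $\Sp_1$ and $\Sp_2$ have separate data, and let $\Sp_2$ have an escaping
run. If $\Sp_1\parallel\Sp_2$ is provable in $\RLp$, then $\Sp_1$ has an
inductive invariant.
\end{theorem}
\begin{proof}
Fix a certificate and an escaping run $b_0\to b_1\to\cdots$. Call a frame
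\emph{good} if $\pi_2(B_y)\subseteq W_2$. By (\ref{eq:proj}), descendants of
good frames are good. Define
\[
I=\{a\mid\mbox{for some $t$, a good frame holds }
(a,b_t)\to(a,b_{t+1})\to\cdots\}.
\]
The condition on the frame depends only on its view from $a$. So $I$ is
definable in $M_1$ by Lemma~\ref{lem:view}. The root shows that $I$ contains
the initial states, and (C2) gives $I\subseteq P_1$.

Let $y$ and $t$ witness $a\in I$, and let $a\to a'$. The set $\pi_2(B_y)$ is
contained in $W_2$, and it is definable in $M_2$ by the decomposition in the
proof of Lemma~\ref{lem:view}. Choose $\tau\geq t$ such that
$b_u\notin\pi_2(B_y)$ for all $u\geq\tau$. Then $y$ holds the path
\[
(a,b_t)\to\cdots\to(a,b_\tau)\to(a',b_\tau)\to(a',b_{\tau+1})\to\cdots .
\]
By Lemma~\ref{lem:tail}(ii), a descendant of $y$ holds a suffix on which the
first component is $a'$. That descendant is good, so $a'\in I$. \qed
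\end{proof}

\begin{corollary}\label{cor:collapse}
For every specification $\Sp$ the following are equivalent, where provability
is in $\RLp$ and interleavings have separate data:
\begin{enumerate}
\item $\Sp$ has an inductive invariant;
\item $\Sp\parallel\Sp'$ is provable for every provable $\Sp'$;
\item $\Sp\parallel\EVEN$ is provable.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $I$ be an inductive invariant of $\Sp$, and $(Z_y,B_y)_y$ a certificate for
$\Sp'$. Then $(I\times Z_y,I\times B_y)_y$ is a certificate for the
interleaving, in which steps of $\Sp$ stay within the same frame. So 1 implies
2. Since EVEN is provable, 2 implies 3. By Theorem~\ref{thm:collapse}, 3
implies~1. \qed
\end{proof}

A weaker conclusion holds for all pairs of components with separate data, and
for some with shared data. Call a run \emph{thin} if each definable family has
a bound $\ell$ such that no member contained in $W$ contains $\ell+1$
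consecutive states of the run. By (\ref{eq:even}), the run $0,2,4,\ldots$ of
EVEN is thin.

\begin{theorem}\label{thm:sep}
Let $\Sp_1\parallel\Sp_2$ be provable in $\RLp$.
\begin{enumerate}
\item With separate data, $\Sp_1$ or $\Sp_2$ has a separator.
\item With shared data, if $\Sp_1$ has a thin run, then $\Sp_2$ has a separator.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a certificate. Let $K_\ell$ be the set of $b\in X_2$ for which some frame
$y$ holds a path $(a_0,b)\to\cdots\to(a_j,b)$ of $j\leq\ell$ steps of the first
component, with $a_j\notin\pi_1(B_y)$. Each $K_\ell$ is definable. Put
$K=\bigcup_\ell K_\ell$. If such a path is continued by steps of the second
component, it is still held by $y$. So $K\subseteq W_2$ by
Lemma~\ref{lem:tail}(i).

Suppose $b$ is reachable in $\tau$ steps, and let $a_0\to a_1\to\cdots$ be a
finite or infinite path from an initial state of $\Sp_1$. In the interleaving,
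first move the second component to $b$, and then follow this path. By
Lemma~\ref{lem:tail}(ii):
\begin{quote}
$(\ddagger)$ Some suffix $(a_t,b)\to(a_{t+1},b)\to\cdots$ is held by a
descendant $y$ of the root of depth at most $\tau$. In particular
$\pi_1(B_y)\subseteq W_1$.
\end{quote}

For part 1, Lemma~\ref{lem:view} shows that $K$ is definable in $M_2$. If
$\Reach_2\subseteq K$, then $K$ is a separator. Otherwise fix a reachable
$b\notin K$ and its $\tau$. Let $D$ be the union of the sets $\pi_1(B_y)$ over
the descendants of the root of depth at most $\tau$. Then $D\subseteq W_1$.
Also, $D$ is definable in $M$, and hence in $M_1$. Apply $(\ddagger)$ to a
finite path ending in an arbitrary $a\in\Reach_1$. Since $b\notin K$, we get
$a\in\pi_1(B_y)\subseteq D$. So $D$ is a separator for $\Sp_1$.

For part 2, let $\ell$ be the bound given by thinness for the family
$(\pi_1(B_y))_y$. Apply $(\ddagger)$ to the thin run and any $b\in\Reach_2$. One
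of $a_t,\ldots,a_{t+\ell}$ lies outside $\pi_1(B_y)$, so $b\in K_\ell$. Thus
$K_\ell$ is a separator for $\Sp_2$. \qed
\end{proof}

\subsection{Separators Cannot Be Replaced by Inductive Invariants}

It is tempting to conjecture that one component of a provable interleaving
always has an inductive invariant. This is false. The specification CREDIT has
the data $(\N,0,\mathit{succ},<)$ and a sort of three modes. Its states are
$\st{m,g,x,c}$, and its rules are:
\[
\begin{array}{r@{\ \to\ }l@{\qquad}r@{\ \to\ }l}
\st{\mI,g,x,c}&\st{\mI,g+2,x,c+1}&\st{\mII,g,1,c}&\st{\mIII,0,1,c}\\
\st{\mI,g+2,x,c}&\st{\mI,g,x,c+1}&\st{\mIII,g,x,c}&\st{\mIII,g+2,x,c}\\
\st{\mI,1,x,c}&\st{\mI,0,x+2,c+1}&\st{\mIII,g+2,x,c}&\st{\mIII,g,x,c}\\
\st{\mI,g,x,c}&\st{\mII,0,x,c}&\st{\mIII,1,x,c+1}&\st{\mIII,0,x,c}\\
\st{\mII,g,x+2,c}&\st{\mII,g,x,c}
\end{array}
\]
The initial state is $\st{\mI,0,0,0}$, and $P$ excludes exactly the states
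$\st{\mIII,1,x,0}$. The \emph{credit} $c$ says how often a proof can afford to
lose track of the parity of $g$ in mode $\mIII$. When two copies run together,
each step in mode $\mI$ may disturb the proof about the other copy. The same
step earns the credit that will later pay for this disturbance.

\begin{theorem}\label{thm:credit}
$\CREDIT$ has no inductive invariant, but $\CREDIT\parallel\CREDIT$, with
separate data, is provable in $\RLp$.
\end{theorem}
\begin{proof}
Suppose $I$ is an inductive invariant. By quantifier elimination for
$(\N,0,\mathit{succ},<)$ \cite[Sect.~3.2]{End}, there is a $d$ with the following
property. If one of $g,x,c$ is at distance more than $d$ from $0$ and from the
other two, then adding $1$ to it preserves membership in $I$. Call this a
\emph{jump}.

From $\st{\mI,0,x,c}\in I$, raise $g$ above $x+d$, and move $g$ up and down until
$c>g+d$. Jump on $g$, lower it to $1$, and apply the third rule. This gives some
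$\st{\mI,0,x+2,c'}\in I$. Repeat until $x>d$, and then move $g$ between $0$ and
$2$ until $c>x+d$ and $g=0$. Jump on $x$ and pass through mode $\mII$ to a state
$\st{\mIII,0,1,c}\in I$. Now raise $g$ above $c+d+1$, jump on it, and lower it to
$1$. While $c>0$ we can decrement $c$ and repeat this. Eventually
$\st{\mIII,1,1,0}\in I$, a contradiction.

For the interleaving we give a summary system with $h=2$. It consists of four
families (S1)--(S4) and their mirror images. All their left-hand sides lie in
$P\times P$, so we need only check successors and the initial state. Primed
variables belong to the second copy. No formula relates a primed variable to an
unprimed one, as separate data require.

Let $H_j$ be the set of states with $c\geq j$. Obtain $G_j$ from $H_j$ by
removing the states $\st{\mIII,g,x,j}$ with $g\neq0$. Then
$H_{j+1}\subseteq G_j\subseteq P$. For every state $b\in P$ of the second copy,
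take
\begin{align}
G_j\times\{b\}&\ \leadsto\ H_j\times\post(\{b\}),\tag{S1}\\
\{(\st{\mIII,g+2,x,j},b)\}&\ \leadsto\
\{(\st{\mIII,g,x,j},b)\}\cup\bigl(H_j\times\post(\{b\})\bigr).\tag{S2}
\end{align}
In both, a step of the second copy enters the right-hand side. In (S1), a step
of the first copy stays in $G_j$, where (S1) applies, or leads to
$\st{\mIII,2,x,j}$, where we use (S2) and then (S1). In (S2), a step down enters
the right-hand side, and after a step up we use (S2) twice.

Next let $\omega=(x,x',j,j')$, and let $T_x$ be the set of states in mode $\mII$
with third component $x$. Put
\[
\Out_\omega=(T_x\times G_{j'})\cup(G_j\times T_{x'}).
\]
Among the pairs $(\st{\mI,g,x,c},\st{\mI,g',x',c'})$ with $c\geq j$ and
$c'\geq j'$, define two subsets:
\[
\Main_\omega:\ (g=0\vee c'>j')\wedge(g'=0\vee c>j),\qquad
\Aux_\omega(n):\ g=n\wedge c>j.
\]
Note that $\Aux_\omega(0)\subseteq\Main_\omega$. Take
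\begin{align}
\Main_\omega&\ \leadsto\ \Out_\omega,\tag{S3}\\
\Aux_\omega(n+2)&\ \leadsto\ \Aux_\omega(n)\cup\Out_\omega.\tag{S4}
\end{align}
Put $\omega_1=(x+2,x',j,j'+1)$ and $\omega_2=(x,x'+2,j+1,j')$. We have
$\post(T_{x+2})\subseteq T_x$ and $H_{j+1}\subseteq G_j$. So (S1) and its mirror
image give $\Out_{\omega_i}\subseteq F(\Out_\omega)$ for $i=1,2$. By (S3),
\begin{equation}\label{eq:main}
\Main_\omega\cup\Main_{\omega_1}\cup\Main_{\omega_2}\subseteq F^2(\Out_\omega).
\end{equation}
In (S3) and (S4), a change of mode by either copy leads into $\Out_\omega$. It
remains to consider steps within mode $\mI$.

For (S3), by symmetry, let the first copy move. Afterwards $c>j$. If $c'>j'$,
the new state lies in $\Main_\omega$ or, after the third rule, in
$\Main_{\omega_1}$. Then (\ref{eq:main}) applies. If $c'=j'$, then $g$ was $0$
and the new state lies in $\Aux_\omega(2)$. There we use (S4) and then (S3).

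For (S4), a step of the first copy leads into $\Aux_\omega(n)$, or into
$\Aux_\omega(n+4)$, where we use (S4) twice. After a step of the second copy we
have $c>j$ and $c'>j'$. The new state then lies in $\Main_\omega$ or
$\Main_{\omega_2}$, and (\ref{eq:main}) applies.

Finally, the initial state lies in $\Main_{(0,0,0,0)}$. Since
$\post(T_0)=\emptyset$, (S1) and its mirror image give
$\Out_{(0,0,0,0)}\subseteq F(\emptyset)$. So the initial state lies in
$F^2(\emptyset)$, and Theorem~\ref{thm:cert} applies. \qed
\end{proof}

\section{Conjunctions of Provable Invariants}\label{sec:conj}

We can now settle the example from the introduction.

\begin{theorem}\label{thm:conj}
Interleave two copies of $\EVEN$, with shared or separate data, and write the
states as $\st{x,y}$. The invariants $x\neq1$ and $y\neq1$ are provable in
$\RL$. Their conjunction is not provable in $\RLp$.
\end{theorem}
\begin{proof}
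Lemma~\ref{lem:undo} applies to either coordinate, since $0$ is not an instance
of $x+2$. EVEN has a thin run and no separator, so Theorem~\ref{thm:sep}
excludes a proof of the conjunction. \qed
\end{proof}

This example can be repaired by adding a parity predicate. The next one has no
such repair. Let the numbers be generated by $0$, $1$ and an
associative-commutative $+$ with identity $0$. The specification TRI has the
initial state $\st{0,0}$, the rules
\[
\st{n,z}\to\st{n+1,z+n},\qquad\st{n+1,z+n}\to\st{n,z},
\]
and the invariant $P=\st{0,0}\vee\st{n+1,z+n}$. An \emph{extension} of the data
adds sorts, operators and equations without changing $(\N,+)$.

\begin{theorem}\label{thm:tri}
Interleave two copies of\/ {\rm TRI} with shared data. The invariant of each
copy is provable in $\RL$. Over any extension of the data, their conjunction is
provable in $\RLp$ if and only if multiplication is definable. In particular,
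it is unprovable over every extension with a decidable first-order theory.
\end{theorem}
\begin{proof}
The first assertion is Lemma~\ref{lem:undo} with $f(n,z)=(n+1,z+n)$ and
$o=(0,0)$, which is not an instance of $f(n,z)$.

The reachable states of TRI are the pairs $(n,n(n-1)/2)$, and in increasing
order they form a run. From any state, repeated use of the second rule ends
either in $\st{0,0}$ or outside $P$. In the first case the state is reachable.
Hence $W=\Reach$. If multiplication is definable, $W\times W$ is an inductive
invariant of the interleaving.

Conversely, let the conjunction be provable. If the run were thin,
Theorem~\ref{thm:sep}(2) would give a separator. This would be a definable set
of safe states containing the whole run, contrary to thinness. So the run is
not thin. That is, some definable family $(D_y)_y$ has members contained in $W$
that contain arbitrarily long segments of the run.

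Consider the following first-order condition on $u,v,w$. There are $y$ and $n$
such that $D_y$, restricted to first coordinates in $[n,n+u+v]$, is the graph of
a function $e$ on that interval, $e(i+1)=e(i)+i$ for $n\leq i<n+u+v$, and
\[
w+e(n+u)+e(n+v)=e(n+u+v)+e(n).
\]
Any such function satisfies $e(n+k)=e(n)+kn+k(k-1)/2$, so the displayed equation
is equivalent to $w=uv$. By the choice of the family, suitable $y$ and $n$ exist
for all $u$ and $v$. Thus the condition defines multiplication. The last
assertion follows from the undecidability of arithmetic. \qed
\end{proof}

If a conjunction of invariants is provable, so is every subconjunction. We show
that there is no other restriction. A \emph{simplicial complex} on
$\{1,\ldots,n\}$ is a family of subsets that contains the singletons and is
closed under taking subsets.

\begin{theorem}\label{thm:complex}
For every simplicial complex $\Delta$ on $\{1,\ldots,n\}$ there are an
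interleaving of finitely many copies of $\EVEN$, with separate data, and
invariants $Q_1,\ldots,Q_n$ of it, with the following property. For nonempty
$\sigma$, the invariant $Q_\sigma=\bigwedge_{v\in\sigma}Q_v$ is provable in
$\RL$ if $\sigma\in\Delta$, and is not provable in $\RLp$ otherwise.
\end{theorem}
\begin{proof}
Let $\sigma_1,\ldots,\sigma_k$ be the maximal members of $\Delta$. Take $k$
counters and put
\[
Q_v\ =\ \st{x_1,\ldots,x_k}\ \Big|\ \bigvee_{i\,:\,v\in\sigma_i}x_i\neq1 .
\]
Write $Q_\sigma$ as one pattern by conjoining the constraints. If
$\sigma\subseteq\sigma_i$, its constraint follows from $x_i\neq1$. Then
Lemma~\ref{lem:undo} applies to coordinate $i$.

Let $\sigma\notin\Delta$. A state with at most one coordinate different from $1$
violates $Q_\sigma$. So every safe state has at least two even coordinates.
Suppose there is a certificate. By quantifier elimination in each sort, its
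frames are defined by Boolean combinations of atoms $u=v+e$ and $u=e$. Here $u$
and $v$ are coordinates or parameters of the same sort, and $e\leq d$ for a
fixed $d\geq1$. No atom relates two different coordinates.

Consider the run that increments the counters in turn. By
Lemma~\ref{lem:tail}(ii), for any $L$ a descendant $y$ of the root holds a
suffix on which all coordinates exceed $L$. The number of parameters is fixed.
So, for $L$ large enough, each sort $i$ has a threshold $\theta_i$ with
$2d<\theta_i<L-2d$ that is at distance more than $2d$ from every parameter of
$y$ of that sort. Obtain $y^*$ from $y$ by adding $1$ to every parameter above
its threshold. Also add $1$ to all coordinates along the suffix. No atom changes
its truth value. Hence $y^*$ holds a path on which all coordinates are odd and
tend to infinity.

Let $N_i$ be the finite set of numbers within distance $d$ of $0$ or of a
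parameter of $y^*$ of sort $i$. We claim that every $t\in B_{y^*}$ has at least
two indices $i$ with $t_i\in N_i\setminus\{1\}$. To see this, define a state
$t^\circ$ as follows. If $t_i\in N_i$, let $t^\circ_i$ be $t_i-1$ when
$t_i>\theta_i$, and $t_i$ otherwise. If $t_i\notin N_i$, let $t^\circ_i$ be an
odd number above $\max N_i$. The pairs $(t,y^*)$ and $(t^\circ,y)$ satisfy the
same atoms, so $t^\circ\in B_y\subseteq W$. Therefore $t^\circ$ has two even
coordinates, and at both of them $t_i\in N_i\setminus\{1\}$.

Now follow the shifted path until every coordinate exceeds its $\max N_i$. Then
lower the coordinates to $1$, one after another. During this descent at most
one coordinate lies in its set $N_i\setminus\{1\}$, so $B_{y^*}$ is never met.
Thus $y^*$ holds a path ending in $\st{1,\ldots,1}\notin Q_\sigma$. This
contradicts Lemma~\ref{lem:tail}(i). \qed
\end{proof}

For example, for each $n\geq2$ there are $n$ invariants of which any $n-1$ can be
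proved together, but not all $n$.

\section{Related Work and Conclusions}\label{sec:related}

The system $\RL$ and the transformation $\R\mapsto\Rstop$ are due to Skeirik,
Stefanescu and Meseguer \cite{SSM}, who prove soundness and leave completeness
open. All-path reachability logic is relatively complete over models that
encode arithmetic \cite{APRL}. Rusu and Nowak \cite{RN} give complete proof
systems that are compositional with respect to formulas and subsystems, using
arbitrary sets of states as assertions. Completeness makes conjunction
admissible in those settings. Our results describe what happens when it is not
available. The summary systems of Theorem~\ref{thm:cert} are a definable version
of the known reading of circularities as coinduction up to transitivity
\cite{MPR}.

That weak assertion languages cause incompleteness is classical \cite{Wand,BT}.
Parity is also the standard example of a missing first-order invariant over
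algebraic data types \cite{KMF}. Such results show that some true property has
no inductive proof. They do not separate a conjunction from its conjuncts,
because inductive invariants are closed under intersection. Nor do they give
lower bounds for circularities, as EVEN shows.

Using an induction hypothesis twice in succession, as in Lemma~\ref{lem:undo},
is familiar from the method of intermittent assertions \cite{MW}, whose
deductive strength has been studied with nonstandard models \cite{Sain}. Ernst
\cite{Ernst} gives a first-order translation of loop contracts into invariants.
There a summary describes all remaining iterations and is used once, in tail
position. No such translation exists for circularities in general.
Theorem~\ref{thm:collapse} provides one whenever the proof also covers an
independent process with an escaping run.

The closest analogue of Section~\ref{sec:inter}, and the source of our
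intuition about crossing uses of a stack, comes from language theory. Latteux
\cite{Lat} proved that the shuffle of two context-free languages over disjoint
alphabets is context-free only if one of them is regular. Barloy, Cadilhac and
Ockerlund \cite{BCO} extend this to restricted schedules. Those results concern
exact recognition with a finite stack alphabet. Frames, in contrast, carry
unbounded data and need only over-approximate the system. The difference
matters: Theorem~\ref{thm:credit} shows that the literal analogue of Latteux's
theorem, with ``inductive'' for ``regular'', is false.

In conclusion, circularities prove more invariants than the inductive method
over the same data. In $\RLp$, however, a specification stays provable next to
every provable process with separate data only when the inductive method
already suffices. A verification tool therefore gains strength, and not only
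convenience, from an explicit rule for conjoining invariants. The example of
Theorem~\ref{thm:credit} uses an order on the data. We leave open whether such
an example exists over free constructors alone.

\end{document}
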